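\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}
\newcommand{\C}{\mathbb C}
\newcommand{\Pol}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\K}{\mathsf K}
\newcommand{\rr}{\hat{\boldsymbol r}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Realization and fading memory in SNAP quantum reservoirs\\ from one substitution rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A bosonic quantum reservoir read through its first and second moments can produce only certain functions of its input history. For selective number-dependent arbitrary phase (SNAP) encoding, Zhang, Wu, Gao and Wang identified these functions, showed that a stable memory of $m$ modes realizes all of them on windows of length at most $m$, and bounded the influence of older inputs. Their proofs solve coupled recursions for three arrays of moments. Here, we prove the same theorems without computing these arrays. We regard a readout as a normally ordered quadratic polynomial, on which the reservoir acts by a linear substitution. Realization follows by undoing the substitution. A single Taylor expansion then gives existence, uniqueness and fading memory of the response. The method also shows that realization does not require a vacuum initial state, and it gives the exact readable dimension for complete observations under nondegenerate input laws.
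\end{abstract}

\section{Introduction}

Quantum reservoir computing drives a fixed quantum system with a time series and trains only a linear function of the measured outputs \cite{FN}. What such a device can learn is decided by the linear span of those outputs, viewed as functions of the input history \cite{Dambre}. For linear bosonic networks, this span can be studied exactly. Nokkala et al.\ proved for Gaussian inputs that the echo state and fading memory properties are equivalent to a spectral radius condition \cite{Nokkala21}. Later work bounded the capacity that a linear reservoir can have at one delay \cite{Nokkala26}, and expanded the normally ordered output moments of passive networks as polynomials in the encoded features \cite{YZhang}.

The closest work to ours is that of Zhang, Wu, Gao and Wang \cite{ZWGW}, who feed a passive network with states prepared by SNAP gates \cite{Heeres}. Their central structural result (Theorem~1 and its accompanying realization statements) places the readable functions in an explicit candidate space, computes both dimensions, and gives conditions for equality. Their Theorem~2 passes to infinite histories, and their Theorem~3 applies Pythagoras' theorem to the resulting nested spaces. The first two theorems rest on a calculation in which recursions for the means, normal moments and anomalous moments are derived, centered, solved and uncentered.

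Here we remove that calculation by propagating the readout backward instead of propagating the moments forward. A readout is a quadratic polynomial $p$. After $L$ steps from vacuum, its value is the input average of $p\circ\K_L$, where $\K_L$ is the Krylov matrix of the memory. The candidate space consists of the input averages of \emph{all} quadratic polynomials. The inclusion and the equality of the two spaces can be read off from this description. Starting from another state only shifts the argument of $p$ by an exponentially small vector, and this accounts for fading memory.

The ingredients are classical. Normal ordering lets passive optics be treated as a transformation of complex amplitudes \cite{Glauber,Sudarshan}. The reservoir then resembles a linear system with a polynomial readout \cite{BC,GO}, and acting on polynomials of bounded degree is the usual way to handle moments of polynomial processes \cite{CKT}. The iterated mode relation and the use of a left inverse of $\K_L$ already appear in the recovery step of Ref.~\cite[Appendix~A.5]{ZWGW}. Our rank argument is the eigenvector test of Hautus \cite{Hautus}; the link between stability and controllability is known for continuous-time passive quantum systems \cite{GY,GZ}. Our contribution is to show that one substitution rule carries both theorems in full. No result of these papers is assumed in the proofs, which are given in Appendix~\ref{app}.

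\section{Polynomial readouts and readable history functions}

We first recall the model of Ref.~\cite{ZWGW}. We then state the substitution rule and its consequences for finite and infinite histories.

\subsection{Reservoir model and candidate functions}

The inputs $u_t$ lie in a compact interval. At step $t$, a fresh mode $\hat a$ is prepared in the normalized state $|\psi(u_t)\rangle=\sum_{n<d_{\mathrm F}}c_ne^{i\lambda_nu_t}|n\rangle$, with $\lambda_n$ real. We use only two properties of this encoding. The moments $\mu(u)=\langle\hat a\rangle$ and $\zeta(u)=\langle\hat a^2\rangle$ are continuous in $u$, and $\nu=\langle\hat a^\dagger\hat a\rangle=\sum_nn|c_n|^2$ is constant. Put
\[
(\xi_1,\xi_2,\xi_3,\xi_4)=(\re\mu,\im\mu,\re\zeta,\im\zeta).
\]

The fresh mode joins $m$ memory modes $\rr=(\hat r_1,\dots,\hat r_m)^\top$ in a product state. They evolve under $\hat U=e^{-i\tau\hat H}$, and the fresh mode is traced out. Here $\hat H=\sum_{i,j=0}^m\mathsf h_{ij}\hat r_i^\dagger\hat r_j$ with $\hat r_0=\hat a$, and $\mathsf h$ may be any Hermitian matrix. Since $[\hat H,\hat r_i]=-\sum_j\mathsf h_{ij}\hat r_j$, the annihilation operators evolve by the unitary matrix $e^{-i\tau\mathsf h}$. Writing its last $m$ rows as $(b\ \ A)$, we have
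\begin{equation}\label{eq:mode}
\hat U^\dagger\rr\,\hat U=b\hat a+A\rr,\qquad bb^\dagger+AA^\dagger=I_m .
\end{equation}
The Krylov matrix is $\K_L=[b,Ab,\dots,A^{L-1}b]$, and $\spr(A)$ is the spectral radius of $A$.

The moments $\langle\hat r_i\rangle$, $\langle\hat r_j^\dagger\hat r_i\rangle$ and $\langle\hat r_i\hat r_j\rangle$ have $n_{\mathrm{obs}}=2m^2+3m$ real coordinates. A \emph{feature} is a fixed real affine function of these coordinates, which covers any linear observation followed by an affine normalization. Choose $n_X$ features, one of them the constant $1$. They are \emph{complete} if they span all features. Let $X_L$ be the vector of their values at time $t$ when the memory is in vacuum at time $t-L$.

The vector $z_L$ of \emph{candidate functions} has the $N_L=1+4L+4\binom L2$ entries
\[
1,\qquad \xi_i(u_{t-k})\quad(1\le i\le4),\qquad
\xi_i(u_{t-k})\,\xi_j(u_{t-l})\quad(i,j\in\{1,2\},\ k<l),
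\]
with ages $k,l\in\{0,\dots,L-1\}$. Let $P$ be any law of the input history; the inputs need not be independent. The \emph{readable space} $\cS_L$ and the \emph{candidate space} $\cD_L$ are the real spans in $L^2(P)$ of the entries of $X_L$ and $z_L$, respectively.

\subsection{Substitution and finite-window realization}

Let $\Pol_n$ be the space of real polynomials of degree at most two on $\C^n=\mathbb R^{2n}$. For $p\in\Pol_m$, form the operator ${:}p(\rr){:}$ by replacing $x_i$ with $\hat r_i$ and $x_i^*$ with $\hat r_i^\dagger$, placing creation operators on the left. The features are exactly the quantities
\[
\omega(p)=\langle{:}p(\rr){:}\rangle,\qquad p\in\Pol_m,
\]
and $\dim\Pol_m=n_{\mathrm{obs}}+1$. We call any linear functional $\omega$ on $\Pol_m$ with $\omega(1)=1$ a \emph{moment state}. No positivity is required. The vacuum is the moment state $p\mapsto p(0)$.

Similarly, assign a complex variable $a_k$ to the input of age $k$, and write $a=(a_0,\dots,a_{L-1})^\top$. For $q\in\Pol_L$, the \emph{input average} $E_Lq$ is the expectation of ${:}q{:}$ in the state $\bigotimes_{k<L}|\psi(u_{t-k})\rangle$. It is a function of the last $L$ inputs.

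\medskip
\noindent\textbf{Lemma 1. Substitution rule.} The moment state of the memory evolves by
\begin{equation}\label{eq:step}
\omega_t(p)=\omega_{t-1}\bigl[E_1\,p(ba_0+Ax)\bigr].
\end{equation}
Every sequence of moment states that obeys Eq.~\eqref{eq:step} satisfies
\begin{equation}\label{eq:sub}
\omega_t(p)=\omega_{t-L}\bigl[E_L\,p(\K_La+A^Lx)\bigr].
\end{equation}

Here $E_L$ acts on $a$ with $x$ held fixed, and the moment state acts on the resulting polynomial in $x$. Equation~\eqref{eq:step} is the moment dynamics of Ref.~\cite{ZWGW} written without coordinates. The lemma holds because a passive transformation preserves normal order (Appendix~\ref{app:1}). If the memory is in vacuum at time $t-L$, we simply set $x=0$, and the moment state at time $t$ is
\begin{equation}\label{eq:vac}
\omega_t^{(L)}(p)=E_L(p\circ\K_L).
\end{equation}

\medskip
\noindent\textbf{Theorem 1. Dimension and realization on a finite window \cite{ZWGW}.} Let $\Gamma_L=\mathbb E_P[z_Lz_L^\top]$.
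\begin{enumerate}
\item[(i)] There is a real matrix $\mathsf B_L$ with $X_L=\mathsf B_Lz_L$. Hence $\cS_L\subseteq\cD_L$. Moreover,
\[
\dim\cD_L=\rank\Gamma_L\le N_L,\qquad
\dim\cS_L=\rank(\mathsf B_L\Gamma_L^{1/2})\le\min\{n_X,\,n_{\mathrm{obs}}+1,\,\dim\cD_L\}.
\]
\item[(ii)] If the features are complete and $\rank\K_L=L$, then $\cS_L=\cD_L$.
\item[(iii)] If $\spr(A)<1$, then $\rank\K_L=L$ for every $L\le m$.
\end{enumerate}

The reason is that Eq.~\eqref{eq:vac} factors the map from readouts to history functions as
\[
\Pol_m\xrightarrow{\ p\,\mapsto\,p\circ\K_L\ }\Pol_L\xrightarrow{\ E_L\ }\cD_L .
\]
The second arrow is always onto, and the first is onto when $\K_L$ is injective (Appendix~\ref{app:2}).

\subsection{Infinite histories and fading memory}

A \emph{bounded causal response} assigns to each input history $(u_s)_{s\le t}$ a bounded sequence of moment states $(\omega_s)_{s\le t}$ obeying Eq.~\eqref{eq:step}, where $\omega_s$ depends only on the inputs up to time $s$.

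\medskip
\noindent\textbf{Theorem 2. Fading memory of the moments \cite{ZWGW}.} Let $\spr(A)<r<1$. There is exactly one bounded causal response. Its feature vector $X_\infty$ at time $t$ satisfies
\begin{equation}\label{eq:fade}
\sup_{\mathbf u}\|X_\infty-X_L\|_2\le C_1r^L+C_2r^{2L}\qquad\text{for all }L,
\end{equation}
where the supremum runs over all histories, and $C_1,C_2$ depend only on the reservoir, the features and $r$.

\medskip
All three assertions come from expanding Eq.~\eqref{eq:sub} in the small vector $A^Lx$ (Appendix~\ref{app:3}). By Cauchy--Schwarz, a readout with weights $w$ has truncation error at most $\|w\|_2(C_1r^L+C_2r^{2L})$. Each $X_L$ is a continuous function of finitely many inputs. The uniform limit $X_\infty$ is therefore continuous in every metric $\sup_k\gamma_k|u_{t-k}-u'_{t-k}|$ with $0<\gamma_k\to0$, which is the fading memory property. Finally, let $\cS_\infty$ be the span of the entries of $X_\infty$, and let $\cD_\infty$ be the closure of $\bigcup_L\cD_L$ in $L^2(P)$. Theorem~1(i) and Eq.~\eqref{eq:fade} give $\cS_\infty\subseteq\cD_\infty$.

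\section{Prediction error and complete observations}

The two inclusions yield the risk decomposition of Ref.~\cite{ZWGW}. Let $(\cS,\cD)$ be $(\cS_L,\cD_L)$ or $(\cS_\infty,\cD_\infty)$. Let $Y$ be a square-integrable target, and let $f$ be its conditional mean given the corresponding history. In the next statement, norms and orthogonal projections $\Pi$ refer to the joint law of target and history.

\medskip
\noindent\textbf{Theorem 3. Decomposition of the risk \cite{ZWGW}.} For every $g\in\cS$,
\[
\|Y-g\|_2^2=\|Y-f\|_2^2+\|f-\Pi_\cD f\|_2^2+\|\Pi_\cD f-\Pi_\cS f\|_2^2+\|\Pi_\cS f-g\|_2^2 .
\]

The reservoir enters this statement only through $\cS\subseteq\cD$. The remaining step is Pythagoras' theorem, as in the original proof, and we claim no simplification of it (Appendix~\ref{app:4}).

The substitution rule also sharpens Theorem~1 in two ways, neither of which is needed above.

\medskip
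\noindent\textbf{Corollary 1. Initial state and exact dimension.} Suppose that the features are complete.
\begin{enumerate}
\item[(i)] The space $\cS_L$ is unchanged if the initial vacuum is replaced by any fixed moment state.
\item[(ii)] Let $d=\rank\K_L$, and let $n$ count the columns of $\K_L$ that are not in the span of the other columns. If $\Gamma_L$ is nonsingular, then $\dim\cS_L=2d^2+3d+1-n$.
\end{enumerate}

The term $-n$ has a physical meaning. Whenever the memory isolates one input mode, the photon number of that mode is a feature, and SNAP encoding makes it constant. For $d=n=L$, the formula returns $N_L$. Appendix~\ref{app:5} contains the proof.

\section{Conclusion and Discussion}

Finite-window realization and fading memory are two readings of Eq.~\eqref{eq:sub}. The first sets $x=0$, and the second expands about $x=0$. Table~\ref{tab} lists the steps of the original proofs that this makes unnecessary. No hypothesis has been added. The input law is arbitrary, the candidate functions may be dependent, $A$ may have norm one or fail to be diagonalizable, and uniqueness holds among all bounded solutions, including unphysical ones.

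\begin{table}[ht]
\centering\small
\caption{\textbf{Steps of the original proofs and their replacements.} The left column refers to Appendices A.3--A.5 of Ref.~\cite{ZWGW}.}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\linewidth}{@{}XX@{}}
\toprule
\textbf{Original step} & \textbf{Replacement}\\
\midrule
Derive, center, solve and uncenter three coupled moment recursions & Substitute $\K_La+A^Lx$ into $p$\\
Recover three input moment arrays, then separate the real products by four identities & Write $q=(q\circ\mathsf R)\circ\K_L$\\
Telescope the Gramian, take its limit, and apply Cayley--Hamilton & Test Eq.~\eqref{eq:mode} on one eigenvector\\
Treat initial-state decay, infinite series and tails separately for each array & Apply one scalar estimate twice\\
\bottomrule
\end{tabularx}
\end{table}

The explicit moment formulas of Ref.~\cite{ZWGW} remain useful for numerical work, including the evaluation of admissible constants in Eq.~\eqref{eq:fade}. The theorems themselves do not require them.

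\appendix
\numberwithin{equation}{section}
\section{Derivations and proofs}\label{app}

\subsection{Normal ordering and substitution}\label{app:1}

We prove Lemma~1. By Eq.~\eqref{eq:mode}, conjugation by $\hat U$ replaces each annihilation operator by a combination of annihilation operators, and likewise for creation operators. It therefore preserves normal order:
\[
\hat U^\dagger\,{:}p(\rr){:}\,\hat U={:}p(b\hat a+A\rr){:}\,.
\]
In the product state of the fresh mode and the memory, the expectation of each monomial factors. This gives Eq.~\eqref{eq:step}, which is the case $L=1$ of Eq.~\eqref{eq:sub}. To pass from $L$ to $L+1$, apply Eq.~\eqref{eq:step} to $\omega_{t-L}$. This replaces $x$ by $ba_L+Ax$, so the argument of $p$ becomes $\K_La+A^Lba_L+A^{L+1}x$. It also averages over $a_L$, which turns $E_L$ into $E_{L+1}$. \hfill$\square$

\subsection{Candidate space, realization and rank}\label{app:2}

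We prove Theorem~1. The space $\Pol_L$ is spanned by the polynomials
\begin{equation}\label{eq:basis}
1,\qquad \re a_k,\ \im a_k,\ \re(a_k^2),\ \im(a_k^2),\qquad
\{\re a_k,\im a_k\}\cdot\{\re a_l,\im a_l\}\quad(k<l),
\end{equation}
together with the $|a_k|^2-\nu$. The product-state average $E_L$ sends the list \eqref{eq:basis} to the entries of $z_L$, and it sends $|a_k|^2-\nu$ to zero. Hence $E_L\Pol_L=\cD_L$.

(i) By Eq.~\eqref{eq:vac}, each entry of $X_L$ is the input average of an element of $\Pol_L$, and so is a fixed combination of the entries of $z_L$. Thus $X_L=\mathsf B_Lz_L$. The $L^2(P)$ norm of $c^\top z_L$ is the Euclidean norm of $\Gamma_L^{1/2}c$. The map $c^\top z_L\mapsto\Gamma_L^{1/2}c$ therefore identifies $\cD_L$ with the range of $\Gamma_L^{1/2}$ and $\cS_L$ with the range of $\Gamma_L^{1/2}\mathsf B_L^\top$, which gives both rank formulas. The upper bounds hold because $z_L$ has $N_L$ entries, while $\cS_L$ lies in $\cD_L$ and is a linear image of the span of $n_X$ elements of $\Pol_m$.

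(ii) Choose $\mathsf R$ with $\mathsf R\K_L=I_L$. Given $q\in\Pol_L$, put $p=q\circ\mathsf R\in\Pol_m$. Then $p\circ\K_L=q$, so $E_Lq=\omega_t^{(L)}(p)$, which lies in $\cS_L$ by completeness.

(iii) Otherwise, for some $j<m$, the vector $A^jb$ lies in $V=\operatorname{span}_\C\{A^kb:0\le k<j\}$. Then $V$ is a proper $A$-invariant subspace containing $b$. Its orthogonal complement is nonzero and $A^\dagger$-invariant, so it contains a unit vector $y$ with $A^\dagger y=\lambda y$. Equation~\eqref{eq:mode} gives $1=|b^\dagger y|^2+\|A^\dagger y\|^2=|\lambda|^2$, contradicting $\spr(A)<1$. \hfill$\square$

\subsection{Taylor expansion and the causal response}\label{app:3}

We prove Theorem~2. All $O(\cdot)$ bounds are uniform in $L$, $t$ and the input history. The spectral radius formula gives $\|A^L\|=O(r^L)$. Since $\mu$ is bounded, it follows that $\alpha_L=\sum_{k<L}A^kb\,\mu(u_{t-k})=O(1)$.

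Fix $p\in\Pol_m$ and let $p_2$ be its homogeneous quadratic part. On $\mathbb R^{2m}$ we have the exact expansion $p(v+y)=p(v)+\nabla p(v)\cdot y+p_2(y)$. Insert it into Eq.~\eqref{eq:sub} with $v=\K_La$ and $y=A^Lx$. Because $\nabla p$ is affine, the input average of $\nabla p(\K_La)$ is $\nabla p(\alpha_L)$. Hence
\begin{equation}\label{eq:taylor}
\omega_t(p)-\omega_t^{(L)}(p)
=\omega_{t-L}\bigl[\nabla p(\alpha_L)\cdot A^Lx+p_2(A^Lx)\bigr]
=O(r^L)+O(r^{2L})
\end{equation}
whenever $\omega_{t-L}$ lies in a fixed bounded set. Indeed, the two polynomials in brackets have coefficients $O(r^L)$ and $O(r^{2L})$, respectively.

First apply Eq.~\eqref{eq:taylor} with $\omega_{t-L}=\omega_{t-L}^{(1)}$. These states form a bounded set because $\mu$ and $\zeta$ are bounded. The left side is then $\omega_t^{(L+1)}(p)-\omega_t^{(L)}(p)$, and the right side is summable in $L$. Thus $\omega_t^{(L)}$ converges to a moment state $\omega_t^{(\infty)}$, which is bounded uniformly in $t$ and the history and depends only on inputs up to time $t$. Equation~\eqref{eq:step} sends $\omega_{t-1}^{(L)}$ to $\omega_t^{(L+1)}$. Letting $L\to\infty$ shows that $\omega^{(\infty)}$ is a bounded causal response.

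Now apply Eq.~\eqref{eq:taylor} to any bounded solution $(\omega_s)$ of Eq.~\eqref{eq:step}. Letting $L\to\infty$ gives $\omega_s=\omega_s^{(\infty)}$ at every time $s$, which proves uniqueness. For the solution $\omega^{(\infty)}$ itself, adding the estimates for the $n_X$ chosen features gives Eq.~\eqref{eq:fade}. \hfill$\square$

\subsection{Nested projections}\label{app:4}

We prove Theorem~3. Let $\mathcal H$ be the space of square-integrable functions of the history, so that $f=\Pi_{\mathcal H}Y$ and $g\in\cS\subseteq\cD\subseteq\mathcal H$. For a closed subspace $V$ containing $g$, we have $\|h-g\|_2^2=\|h-\Pi_Vh\|_2^2+\|\Pi_Vh-g\|_2^2$. Apply this in turn to $(h,V)=(Y,\mathcal H)$, $(f,\cD)$ and $(\Pi_\cD f,\cS)$, and use $\Pi_\cS\Pi_\cD=\Pi_\cS$. \hfill$\square$

\subsection{Arbitrary initial states and the dimension count}\label{app:5}

We prove Corollary~1.

(i) Let $\omega$ be the initial moment state, and put $\tilde p(y)=\omega[p(y+A^Lx)]$. Since $\omega(1)=1$, the polynomials $p$ and $\tilde p$ have the same part of highest degree. The linear map $p\mapsto\tilde p$ is therefore injective on $\Pol_m$, and hence bijective. The two functionals in Eq.~\eqref{eq:sub} act on different variables and can be exchanged, giving $\omega_t(p)=\omega_t^{(L)}(\tilde p)$. Both initial states thus yield the same space.

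(ii) By Eq.~\eqref{eq:vac}, $\cS_L=E_L\mathcal R$ with $\mathcal R=\{p\circ\K_L:p\in\Pol_m\}$. The space $\mathcal R$ consists of the elements of $\Pol_L$ invariant under translation by $\ker\K_L$, so $\dim\mathcal R=\dim\Pol_d=2d^2+3d+1$. Nonsingularity of $\Gamma_L$ means that the entries of $z_L$ are independent in $L^2(P)$. By Appendix~\ref{app:2}, the kernel of $E_L:\Pol_L\to\cD_L$ then consists of the polynomials $\sum_k\beta_k(|a_k|^2-\nu)$ with real $\beta_k$. Translation by $y$ changes such a polynomial by $\sum_k\beta_k\bigl(2\re(y_k^*a_k)+|y_k|^2\bigr)$, which vanishes identically if and only if $\beta_ky_k=0$ for all $k$. The polynomial therefore lies in $\mathcal R$ exactly when $\beta$ is supported on the indices at which every vector of $\ker\K_L$ vanishes. These are the indices of the $n$ columns in the statement. Thus $\dim(\mathcal R\cap\ker E_L)=n$, and rank--nullity gives the formula. \hfill$\square$

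\end{document}
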